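# How the Limit of an Extragradient Scheme Depends on Its Starting Point: A Sharp Logarithmic Modulus for Korpelevich's Method and Jumps for Its Half-Space Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the solution found by an extragradient scheme depends on the starting point. The setting is a solvable variational inequality with a monotone $L$-Lipschitz operator on a real Hilbert space, and a constant stepsize $\gamma<1/L$. We prove that two runs of Korpelevich's method that start $\delta$ apart, within distance $D>\delta$ of the solution set, stay within $O(D/\sqrt{\log(D/\delta)})$ of each other forever. The constant depends only on $\gamma L$. This order is attained by the limits of unconstrained problems in $\mathbb R^5$. Without constraints and for sufficiently small $\gamma L$, the modified subgradient extragradient method of Dong, Jiang and Gibali has the same sharp modulus for each relaxation factor in $(0,2)$. With constraints, neither this method nor the original subgradient extragradient method has any modulus: their limits can jump, even for a convex quadratic program in $\mathbb R^4$ with one linear inequality.

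## 1. Introduction

Let $S$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\to H$ be monotone and $L$-Lipschitz. We consider the variational inequality

$$\text{find } u^\ddagger\in S \text{ such that } \langle f(u^\ddagger),x-u^\ddagger\rangle\ge0\quad\forall x\in S, \tag{1}$$

and write $\mathrm{Sol}(S,f)$ for its solution set. When there are several solutions, an iterative method selects one of them. For the proximal point method [2],

$$u^{k+1}=P_S\big(u^k-\gamma f(u^{k+1})\big), \tag{2}$$

each step is nonexpansive, so the selected solution is a nonexpansive function of $u^0$.

Since (2) is implicit, it is usually replaced by the extragradient method of Korpelevich [3]:

$$x^k=P_S(u^k-\gamma f(u^k)),\qquad u^{k+1}=P_S(u^k-\gamma f(x^k)). \tag{3}$$

Censor, Gibali and Reich [4] kept the predictor $x^k$ and used a half-space in the second projection:

$$T^k=\{z:\langle u^k-\gamma f(u^k)-x^k,z-x^k\rangle\le0\},\qquad u^{k+1}=P_{T^k}(u^k-\gamma f(x^k)). \tag{4}$$

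Dong, Jiang and Gibali [5] added the step length of the projection and contraction method [6]. For $\tau\in(0,2)$, their update is

$$u^{k+1}=P_{T^k}(u^k-\tau\zeta_k\gamma f(x^k)),\qquad \zeta_k=\frac{\langle u^k-x^k,\kappa^k\rangle}{\|\kappa^k\|^2}, \tag{5}$$

where $\kappa^k=u^k-x^k-\gamma(f(u^k)-f(x^k))$.

If $\gamma L<1$ and (1) is solvable, each of (3)–(5) converges weakly to an unspecified solution [4, 5, 7]. Wu, Zhu, Shan and Yin [1] equipped (5) with inertial and anchoring terms designed to give strong convergence to a prescribed solution. In finite dimensions, weak and strong convergence agree, so what an anchor adds to the convergence statement is the choice of the limit. This suggests the question studied here: *without the anchor, is the selected solution at least a stable function of the starting point?*

The closest earlier results do not decide this. Gorbunov, Loizou and Gidel [8] showed that one extragradient step need not be nonexpansive. Zhang, Yang, Karbasi and He [9] studied perturbed initializations in convex–concave problems, but their general bound for the extragradient method becomes trivial as the number of iterations grows. Attia and Koren [10] showed that Nesterov's accelerated method can amplify an initial error exponentially. We know of no earlier modulus of continuity for (3) that is uniform in the iteration count and in the problem.

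We obtain the following answers for a constant stepsize with $\gamma L<1$.

- The iterates and the limit of (3) have the modulus $(\log(1/\delta))^{-1/2}$ for every $S$, uniformly over starting points at bounded distance from the solution set (Theorem 1).
- The same holds for (5) when $S=H$ and $\gamma L$ is below a threshold depending on $\tau$ (Theorem 2).
- Both bounds are sharp over unconstrained problems in $\mathbb R^5$. In $\ell_2$ a single operator attains them, so the limit map need not be Hölder continuous (Theorem 3).
- With constraints, the limits of (4) and (5) can be discontinuous (Theorem 4).

Section 2 collects notation and two auxiliary lemmas. Section 3 states and proves the four theorems.

## 2. Preliminaries

For $x\in S$, let $N_S(x)=\{n:\langle n,y-x\rangle\le0\ \forall y\in S\}$. The projection $P_S$ is nonexpansive, and $w-P_Sw\in N_S(P_Sw)$ for all $w\in H$.

**Definition 1.** The *limit map* of one of the methods (3)–(5) sends $u^0$ to the weak limit $\Pi(u^0)$ of $\{u^k\}$.

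A tilde marks the quantities of a second run of the same method, and $d^k=u^k-\tilde u^k$. By weak lower semicontinuity of the norm,

$$\|\Pi(u^0)-\Pi(\tilde u^0)\|\le\sup_k\|d^k\|. \tag{6}$$

The first lemma says that $f$ is nearly affine on a segment where its monotonicity is nearly an equality. Its first step is the transportation formula for enlargements of monotone operators [11].

**Lemma 1.** *Let $f:H\to H$ be monotone and $L$-Lipschitz. For $a,b\in H$ and $t\in[0,1]$,*

$$\|tf(a)+(1-t)f(b)-f(ta+(1-t)b)\|^2\le L\langle f(a)-f(b),a-b\rangle .$$

*Proof.* Put $c=ta+(1-t)b$, $g=tf(a)+(1-t)f(b)$ and $e=g-f(c)$. Averaging the monotonicity inequalities for the pairs $(a,y)$ and $(b,y)$ gives

$$\langle g-f(y),y-c\rangle\le t(1-t)\langle f(a)-f(b),a-b\rangle .$$

For $y=c+e/(2L)$, the left side is at least $\|e\|^2/(4L)$. Since $t(1-t)\le1/4$, the lemma follows. □

**Lemma 2.** *Let $\|d^0\|\le\delta<D$ with $\delta>0$, and let $\|d^{k+1}\|\le3\|d^k\|$ for all $k$. Suppose that for every $N\ge2$ there is $k\le N$ with*

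$$\sup_{j\ge k}\|d^j\|\le\|d^k\|+CD/\sqrt N .$$

*Then $\sup_j\|d^j\|\le(9+2C)D/\sqrt{\log(D/\delta)}$.*

*Proof.* The assumptions give $\sup_j\|d^j\|\le3^N\delta+CD/\sqrt N$. Take $N=2+\lfloor\log_9(D/\delta)\rfloor$. Then $N\ge\frac14\log(D/\delta)$ and $3^N\delta\le9\sqrt{D\delta}\le9D/\sqrt{\log(D/\delta)}$. □

## 3. Main Results

We work under three conditions:

(C1) $\mathrm{Sol}(S,f)\ne\emptyset$;

(C2) $f$ is monotone and $L$-Lipschitz on $H$;

(C3) the stepsize is constant and $\sigma:=\gamma L\in(0,1)$.

In all proofs we replace $f$ by $\gamma f$, so that $\gamma=1$ and $L=\sigma$.

In (5), put $\lambda_k=\tau\zeta_k$, with $\zeta_k=1$ if $u^k=x^k$. For (3) and (4), put $\tau=\lambda_k=1$. Since $\zeta_k-1=\langle f(u^k)-f(x^k),\kappa^k\rangle/\|\kappa^k\|^2$, we have

$$|\zeta_k-1|\le\frac{\sigma}{1-\sigma},\qquad\text{and so}\qquad \lambda_k\in[\tau/2,3]\ \text{ if } \sigma\le1/3. \tag{7}$$

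We begin with method (3). Define

$$p^k=u^k-x^k,\qquad s^k=u^k-u^{k+1},$$

$$\nu^k=p^k-f(u^k)\in N_S(x^k),\qquad n^{k+1}=s^k-f(x^k)\in N_S(u^{k+1}),$$

and $r^k=f(u^k)+n^k$ for $k\ge1$. Then $p^k-s^k=u^{k+1}-x^k$ and $r^{k+1}-s^k=f(u^{k+1})-f(x^k)$. Hence

$$\|p^k-s^k\|\le\sigma\|p^k\|,\qquad \|r^{k+1}-s^k\|\le\sigma\|p^k-s^k\|. \tag{8}$$

Korpelevich's inequality [3, 7] states that $\|u^{k+1}-u^\ddagger\|^2\le\|u^k-u^\ddagger\|^2-(1-\sigma^2)\|p^k\|^2$ for every solution $u^\ddagger$. If $u^0$ is within distance $D$ of $\mathrm{Sol}(S,f)$, it yields

$$\sum_{k\ge0}\|p^k\|^2\le D^2/(1-\sigma^2). \tag{9}$$

The next lemma is the last-iterate estimate of Cai, Oikonomou and Zheng [12]. We include a proof because we need the remainder terms.

**Lemma 3.** *For method (3) and $k\ge1$,*

$$\|r^k\|^2-\|r^{k+1}\|^2\ge\|r^k-p^k\|^2+(1-\sigma^2)\|p^k-s^k\|^2,\qquad \|r^k\|^2\le\frac{9D^2}{(1-\sigma^2)k}.$$

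*Proof.* Add the four nonnegative numbers

$$\langle n^k,u^k-x^k\rangle,\quad\langle\nu^k,x^k-u^{k+1}\rangle,\quad\langle n^{k+1},u^{k+1}-u^k\rangle,\quad\langle f(u^{k+1})-f(u^k),u^{k+1}-u^k\rangle .$$

The sum is $\langle r^k,p^k\rangle+\langle p^k,s^k-p^k\rangle-\langle r^{k+1},s^k\rangle$. Twice this equals

$$\|r^k\|^2-\|r^{k+1}\|^2-\|r^k-p^k\|^2-\|p^k-s^k\|^2+\|r^{k+1}-s^k\|^2 ,$$

so (8) gives the first inequality. In particular, $\|r^k\|$ is nonincreasing. By (8), $\|r^{k+1}\|\le3\|p^k\|$ for $k\ge0$, and (9) gives the second inequality. □

Following Monteiro and Svaiter [13], one can view (3) as an inexact form of (2). The errors are $\|u^{k+1}-x^k\|^2$ and

$$\varepsilon_k=\langle n^{k+1},u^{k+1}-x^k\rangle\ge0 .$$

The usual bound for these errors is a multiple of $\|p^k\|^2$, but the tails of (9) have no uniform rate of decay. The key step is to bound them by the decrease of the squared residual instead.

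**Lemma 4.** *For method (3) and $k\ge2$, let $\theta_k^2=\|r^{k-1}\|^2-\|r^{k+1}\|^2$. Then $\|u^{k+1}-x^k\|^2+\varepsilon_k\le C\theta_k^2$, where $C$ depends only on $\sigma$.*

*Proof.* Write $O(\theta_k)$ for a vector of norm at most $C\theta_k$. By Lemma 3 and (8), any two of

$$r^{k-1},\ p^{k-1},\ s^{k-1},\ r^k,\ p^k,\ s^k,\ r^{k+1}$$

differ by $O(\theta_k)$. In particular, $u^{k+1}-x^k=O(\theta_k)$. Also $u^{k-1}-u^{k+1}=r^{k-1}+r^{k+1}+O(\theta_k)$, so

$$\langle r^{k-1}-r^{k+1},u^{k-1}-u^{k+1}\rangle\le C\theta_k^2 .$$

The left side is the sum of the three nonnegative terms

$$\langle f(u^{k-1})-f(u^{k+1}),u^{k-1}-u^{k+1}\rangle,\quad\langle n^{k-1},u^{k-1}-u^{k+1}\rangle,\quad\langle n^{k+1},u^{k+1}-u^{k-1}\rangle. \tag{10}$$

Each of them is therefore at most $C\theta_k^2$.

The midpoint of $u^{k-1}$ and $u^{k+1}$ is $u^k+(s^{k-1}-s^k)/2=u^k+O(\theta_k)$. Lemma 1 and the Lipschitz property give

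$$f(u^{k-1})+f(u^{k+1})-2f(u^k)=O(\theta_k).$$

Subtracting this from $r^{k-1}+r^{k+1}-2p^k=O(\theta_k)$, we get $n^{k+1}=2\nu^k-n^{k-1}+O(\theta_k)$. Thus

$$\varepsilon_k\le2\langle\nu^k,u^{k+1}-x^k\rangle+\langle n^{k-1},x^k-u^{k+1}\rangle+C\theta_k^2 .$$

The first term is nonpositive because $u^{k+1}\in S$. The second is at most the middle term of (10) because $x^k\in S$. □

**Theorem 1.** *Assume (C1)–(C3). Let $u^0,\tilde u^0$ be within distance $D$ of $\mathrm{Sol}(S,f)$, and let $\|u^0-\tilde u^0\|\le\delta$ with $0<\delta<D$. Then method (3) satisfies*

$$\|\Pi(u^0)-\Pi(\tilde u^0)\|\le\sup_k\|u^k-\tilde u^k\|\le\frac{CD}{\sqrt{\log(D/\delta)}}, \tag{11}$$

*where $C$ depends only on $\sigma$.*

*Proof.* Since $\tilde x^k\in S$, we have $\langle n^{k+1},x^k-\tilde x^k\rangle\ge-\varepsilon_k$, and symmetrically for the other run. Put $g=s^k-\tilde s^k=d^k-d^{k+1}$. Monotonicity of $f$ then gives $\langle g,x^k-\tilde x^k\rangle\ge-\varepsilon_k-\tilde\varepsilon_k$. For $k\ge2$, Lemma 4 yields

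$$\begin{aligned}\|d^{k+1}\|^2&=\|d^k\|^2-\|g\|^2-2\langle g,d^{k+1}\rangle\\&\le\|d^k\|^2+\|d^{k+1}-(x^k-\tilde x^k)\|^2+2\varepsilon_k+2\tilde\varepsilon_k\\&\le\|d^k\|^2+C(\theta_k^2+\tilde\theta_k^2).\end{aligned}$$

By Lemma 3, $\sum_{k\ge N}\theta_k^2\le2\|r^{N-1}\|^2\le CD^2/N$ for $N\ge2$. Hence $\|d^j\|^2\le\|d^N\|^2+CD^2/N$ for $j\ge N$. One step of (3) is Lipschitz with constant $1+\sigma+\sigma^2\le3$. Lemma 2 and (6) finish the proof. □

For method (5) there is an additional difficulty: the two runs use different factors $\zeta_k$.

**Theorem 2.** *For every $\tau\in(0,2)$ there are $\sigma_0>0$ and $C$, depending only on $\tau$, with the following property. Under the assumptions of Theorem 1, if $S=H$ and $\sigma\le\sigma_0$, then method (5) satisfies (11).*

*Proof.* Put $a^k=f(u^k)$ and $b^k=f(x^k)$. The method reads

$$x^k=u^k-a^k,\qquad u^{k+1}=u^k-\lambda_kb^k,\qquad \zeta_k=\langle a^k,b^k\rangle/\|b^k\|^2 .$$

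By (7), we may take $\sigma_0\le1/3$ so small that $\tau/2\le\lambda_k\le1+\tau/2<2$. All constants below depend only on $\tau$.

Let $y^k$ solve $y^k+f(y^k)=u^k$. Put $g^k=f(y^k)$ and $q_k=\|a^k-g^k\|$. Then

$$q_k\le\sigma\|g^k\|,\qquad\|b^k-g^k\|\le\sigma q_k .$$

Thus $\|a^k\|$, $\|b^k\|$ and $\|g^k\|$ are comparable, and $\|g^{k+1}\|\le C\|g^k\|$ by Lipschitz continuity.

For a solution $u^\ddagger$, monotonicity gives $\langle b^k,u^k-u^\ddagger\rangle\ge\zeta_k\|b^k\|^2$. Each step therefore decreases $\|u^k-u^\ddagger\|^2$ by at least $\tau(2-\tau)\zeta_k^2\|b^k\|^2$, and

$$\sum_k\|g^k\|^2\le CD^2. \tag{12}$$

Let $e^k=g^k-g^{k+1}$. Since $y^k-y^{k+1}=\lambda_kb^k-e^k$, monotonicity gives

$$\|g^k\|^2-\|g^{k+1}\|^2\ge(2/\lambda_k-1)\|e^k\|^2-2\sigma q_k\|e^k\| .$$

Hence there are $K,c>0$ such that

$$\Delta_k:=\|g^k\|^2-\|g^{k+1}\|^2+K\sigma^2q_k^2\ge c\|e^k\|^2+\sigma^2q_k^2. \tag{13}$$

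Set $t_k=q_k^2+|\langle a^k-b^k,b^k\rangle|$ and $m=\lceil4/\tau\rceil$. We establish three claims.

*Claim 1. For $k\ge m$, we have $t_k\le C\theta^2$, where $\theta^2=\sum_{i=k-m}^k\Delta_i$.*

By (13), the vectors $g^{k-m},\dots,g^{k+1}$ and $b^{k-m},\dots,b^k$ all equal $g^k+O(\theta)$. Let $\Lambda=\sum_{i=k-m}^{k-1}\lambda_i\in[2,2m]$. Then

$$y^{k-m}=u^k+(\Lambda-1)g^k+O(\theta),\qquad y^{k+1}=u^k-(1+\lambda_k)g^k+O(\theta), \tag{14}$$

$$\langle g^{k-m}-g^{k+1},g^k\rangle\le\tfrac12\big(\|g^{k-m}\|^2-\|g^{k+1}\|^2\big)+C\theta^2\le C\theta^2. \tag{15}$$

It follows that $\langle f(y^{k-m})-f(y^{k+1}),y^{k-m}-y^{k+1}\rangle\le C\theta^2$, and that $u^k$ is within $C\theta$ of the segment $[y^{k-m},y^{k+1}]$. Lemma 1 gives $q_k\le C\theta$.

Consequently, $x^k-y^{k+1}=\lambda_kg^k+O(\theta)$. By (14), monotonicity for the pairs $(y^{k-m},u^k)$ and $(x^k,y^{k+1})$ gives

$$\langle a^k-g^{k-m},g^k\rangle\le C\theta^2,\qquad\langle g^{k+1}-b^k,g^k\rangle\le C\theta^2 .$$

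Adding these to (15) yields $\langle a^k-b^k,g^k\rangle\le C\theta^2$. Monotonicity also gives $\langle a^k-b^k,a^k\rangle\ge0$. Since $a^k,b^k,g^k$ differ by $O(\theta)$, we conclude that $|\langle a^k-b^k,b^k\rangle|\le C\theta^2$.

*Claim 2. If $\sigma_0$ is small enough, then for every $k$,*

$$R_k:=\sum_{j\ge k}t_j\le C\|g^k\|^2,\qquad\sum_{j\ge k}|\zeta_j-1|\,\|b^j\|\le C\|g^k\| .$$

We always have $t_j\le C\|g^j\|^2$, so $R_k$ is finite by (12). Use this bound for the first $m$ terms and Claim 1 for the others:

$$R_k\le C\|g^k\|^2+C\sum_{i\ge k}\Delta_i\le C\|g^k\|^2+C\sigma^2R_k .$$

For small $\sigma_0$, the last term can be absorbed, which proves the first inequality. Applying it at index $j$, when $t_j\ne0$, we obtain

$$|\zeta_j-1|\,\|b^j\|\le\frac{t_j}{\|b^j\|}\le\frac{Ct_j}{\sqrt{R_j}}\le2C\big(\sqrt{R_j}-\sqrt{R_{j+1}}\big).$$

The left side vanishes when $t_j=0$. Summation proves the second inequality.

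*Claim 3. For $j\ge k$, we have $\|d^j\|\le\|d^k\|+C(\|g^k\|+\|\tilde g^k\|)$.*

Put $G=b^j-\tilde b^j$ and $E=(a^j-b^j)-(\tilde a^j-\tilde b^j)$. Then $x^j-\tilde x^j=d^j-G-E$, so monotonicity gives

$$\|d^j-\tau G\|^2\le\|d^j\|^2-\tau(2-\tau)\|G\|^2+2\tau\|G\|\|E\|\le\|d^j\|^2+\frac{\tau}{2-\tau}\|E\|^2 .$$

Since $\|E\|\le2(q_j+\tilde q_j)$,

$$\|d^{j+1}\|\le\big(\|d^j\|^2+C(t_j+\tilde t_j)\big)^{1/2}+\tau|\zeta_j-1|\|b^j\|+\tau|\tilde\zeta_j-1|\|\tilde b^j\| .$$

Iterate this using $\sqrt{(X+Y)^2+Z}\le\sqrt{X^2+Z}+Y$ for $X,Y,Z\ge0$. Claim 2 then gives Claim 3.

By (12), for every $N$ some $k\le N$ satisfies $\|g^k\|+\|\tilde g^k\|\le CD/\sqrt N$. It remains to check the growth condition of Lemma 2.

The vector $\zeta_kb^k$ is the orthogonal projection of $a^k$ onto the line spanned by $b^k$. For nonzero $b,\tilde b$, the projectors onto their lines differ in norm by at most $\|b-\tilde b\|/\|b\|$. Since $\sigma\le1/3$ and $\|a^k\|\le\frac32\|b^k\|$,

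$$\|\zeta_kb^k-\tilde\zeta_k\tilde b^k\|\le\|a^k-\tilde a^k\|+\tfrac32\|b^k-\tilde b^k\|\le\|d^k\| .$$

This also holds if $a^k=0$ or $\tilde a^k=0$. Thus $\|d^{k+1}\|\le3\|d^k\|$, and Lemma 2 applies. □

We now show that (11) cannot be improved. Note that (4) coincides with (3) when $S=H$.

**Theorem 3.** *Fix $\gamma$ and $L$ satisfying (C3), and consider method (3), or method (5) with $\tau\in(0,2)$. There are $c,C,\delta_0>0$, depending only on $\sigma$ and $\tau$, such that the following hold with $S=H$.*

*(i) For each $\delta\in(0,\delta_0]$ there are a monotone $L$-Lipschitz $C^\infty$ operator $f$ on $\mathbb R^5$ with $f(0)=0$, and points $u^0,\tilde u^0$ of norm at most $2$, such that*

$$\|u^0-\tilde u^0\|\le\delta,\qquad\|\Pi(u^0)-\Pi(\tilde u^0)\|\ge\frac{c}{\sqrt{\log(1/\delta)}}. \tag{16}$$

*The same lower bound holds for $\|u^k-\tilde u^k\|$ whenever $k\ge C\log(1/\delta)$.*

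*(ii) There is one monotone $L$-Lipschitz operator on $\ell_2$, vanishing at $0$, for which such pairs exist for all $\delta\in(0,\delta_0]$.*

*Proof.* Write $\mathbb R^5=\mathbb C\times\mathbb R^3$, with points $(z,w)$. The coordinate $z$ will spiral slowly to $0$ and serve as a clock. Near selected predictors we insert rotations of $w$, on which the method takes plain forward steps. As in [10], the example is built inductively along a run.

Let $n$ be a large integer, and put

$$m=\lceil64/\tau\rceil,\quad N=5mn,\quad\omega=N^{-1/2},\quad A=\omega^2+\mathrm i\omega,$$

$$\ell=e^{-5}\tau\omega/300,\qquad E=\mathrm{diag}(1,1,n^{-1/2}).$$

Fix the following smooth functions with values in $[0,1]$:

- $\varphi$ and $\psi$ on $\mathbb C$, supported in the open unit disc, with $\varphi=1$ near $0$, $\psi(0)=0$, and $\psi=1$ on the support of $\nabla\varphi$;
- $\chi$ on $\mathbb R^3$, equal to $1$ for $\|v\|\le2$ and to $0$ for $\|v\|\ge3$;
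- a nondecreasing $\vartheta$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

Take finitely many disjoint discs of radius $\ell$ with centres $c_j$, and skew-symmetric $3\times3$ matrices $B_j$ with $\|B_j\|\le1$. Define

$$h(z,v)=K\vartheta(\|v\|)v+\chi(v)\sum_j\Big[\varphi\Big(\frac{z-c_j}{\ell}\Big)B_jv+\psi\Big(\frac{z-c_j}{\ell}\Big)^2v\Big],$$

$$f(z,w)=\big(Az,\ \eta\beta E\,h(z,Ew/\beta)\big). \tag{17}$$

Here $\sigma'=\min\{\sigma,1/3\}$, $\eta=\sigma'/(2K_1)$ and $\beta=\omega\ell/K_1$. The absolute constants $K,K_1\ge1$ are chosen next.

*Claim 1. For large $n$, every operator (17) is monotone and $\sigma'$-Lipschitz.*

Let $\Psi(z)=\sum_j\psi((z-c_j)/\ell)\in[0,1]$. The derivative of $v\mapsto\vartheta(\|v\|)v$ is positive semidefinite, and it equals $I$ for $\|v\|\ge2$. The $v$-derivative of the second term of $h$ is bounded by an absolute constant. Its symmetric part is $\Psi^2I$ for $\|v\|\le2$. Thus, for a large absolute $K$,

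$$\langle\partial_vh\,\dot v,\dot v\rangle\ge\Psi^2\|\dot v\|^2\quad\text{everywhere.}$$

Since $|\nabla\varphi|\le\|\nabla\varphi\|_\infty\psi$, there is an absolute $K_1$ with $\|\partial_vh\|\le K_1$ and $\|\partial_zh\|\le K_1\Psi/\ell$. The quadratic form of $f'$ in the direction $(\dot z,\dot w)$ is therefore at least

$$\omega^2|\dot z|^2-\eta\omega\Psi|\dot z|\,\|E\dot w\|+\eta\Psi^2\|E\dot w\|^2 .$$

This is nonnegative because $\eta\le1$. Finally, $\|f'\|\le3\omega+\eta K_1\le\sigma'$ for large $n$.

Start a run at a point with first coordinate $1$. Let $z_k$ and $\xi_k$ be the first coordinates of $u^k$ and $x^k$. By (7) and Claim 1,

$$\xi_k=(1-A)z_k,\qquad z_{k+1}=\big(1-\lambda_kA(1-A)\big)z_k,\qquad\lambda_k\in[\tau/2,3].$$

*Claim 2. For large $n$, we have $z_k\to0$. Moreover, for $j\le N$, the point $\xi_j$ is at distance more than $2\ell$ from every $\xi_k$ with $k\ne j$, and from every $z_k$ with $k\le j$ or $k\ge j+m$.*

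Uniformly in $\lambda\in[\tau/2,3]$,

$$-\log\big(1-\lambda A(1-A)\big)=\lambda(2-\lambda/2)\omega^2+\mathrm i\lambda\omega+O(\omega^3),$$

$$-\log(1-A)=\omega^2/2+\mathrm i\omega+O(\omega^3).$$

So each of these multipliers has the form $\exp(-a\omega^2-\mathrm ib\omega)$ with $a,b\in[\tau/8,4]$. In particular, $z_k\to0$, and $|z_k|,|\xi_k|\ge e^{-5}$ for $k\le N$.

For each pair in the claim, divide the point computed later by the one computed earlier. The quotient has the same form, with $a,b\in[l\tau/16,4l]$ for some integer $l\ge1$. For $z_k/\xi_j$ with $l=k-j\ge m$, this uses $l\tau/8-4\ge l\tau/16$.

If $4l\omega\le1$, the distance from the quotient to $1$ is at least $\sin(b\omega)\ge\tau\omega/32$. Otherwise it is at least $1-e^{-\tau\omega/64}\ge\tau\omega/128$. The earlier point has modulus at least $e^{-5}$, which proves the claim.

*Claim 3. Put $\alpha=\eta\tau/2\le1/6$ and $v^k=Ew^k/\beta$. Prescribe skew-symmetric matrices $W_j$ with $\|W_j\|\le\alpha$ for $j\in J=\{m,2m,\dots,N\}$. Suppose that the recursion*

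$$v^{k+1}=v^k+E^2W_kv^k\ \ (k\in J),\qquad v^{k+1}=v^k\ \ (k\notin J) \tag{18}$$

*keeps $\|v^k\|\le1/2$. Then some operator (17) produces exactly this recursion.*

Add the discs in the order of $j\in J$, choosing $c_j=\xi_j$. By Claim 2, the new disc is disjoint from the earlier ones, and it changes no evaluation of $f$ made before $f(x^j)$.

If $k\notin J$, then $\xi_k$ lies in no disc. Also $\|h(z_k,v^k)\|\le2\|v^k\|\le1$, so the $v$-coordinate of $x^k$ has norm at most $1/2+\eta\le1$. Thus $h$ vanishes at the predictor, and $v^{k+1}=v^k$.

If $j\in J$, then $z_j$ lies in no disc, so the $v$-coordinate of $x^j$ is $v^j$. Take $B_j=-tW_j/\alpha$ with $t\in[0,1]$. Then

$$v^{j+1}=v^j+(t\lambda_j\eta/\alpha)E^2W_jv^j .$$

The coefficient $t\lambda_j\eta/\alpha$ is continuous in $t$. It vanishes at $t=0$ and is at least $1$ at $t=1$. Choose $t$ so that it equals $1$.

*Claim 4. Let $\rho=1/4$ and $v^0=(\rho(1+\alpha^2)^{-n},0,0)$. The $5n$ matrices can be chosen so that $\|v^k\|\le1/2$ for all $k$ and the final third coordinate is at least $\alpha^2\rho$.*

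For $0\le t\le\alpha$, two successive updates with $Wv=\pm t(-v_2,v_1,0)$, one of each sign, multiply $(v_1,v_2)$ by $1+t^2$ and fix $v_3$. Using $n$ such pairs with $t=\alpha$, we reach $(\rho,0,0)$.

The remaining updates form $n$ triples. Suppose that $v=(\rho,0,s)$ with $0\le s\le\rho$. A pair with $t=\alpha\sqrt{s/\rho}$ gives $(\rho+\alpha^2s,0,s)$. One update with $Wv=\alpha^2(-v_3,0,v_1)$ then gives

$$\big(\rho,\ 0,\ s+\alpha^2(\rho+\alpha^2s)/n\big).$$

Each triple increases $s$ by an amount between $\alpha^2\rho/n$ and $2\alpha^2\rho/n$. Hence $s\le\rho$ throughout, and $s\ge\alpha^2\rho$ at the end. All intermediate vectors have norm at most $\rho\sqrt{(1+\alpha^2)^2+1}<1/2$.

To conclude, take $u^0=(1,\beta v^0)$ and $\tilde u^0=(1,0)$. Their distance is at most $(1+\alpha^2)^{-n}$. Since $h(z,0)=0$, the second run keeps $\tilde w^k=0$ and tends to $0$. In the first run, $w^k$ is constant for $k>N$, and

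$$\|w^k\|\ge\beta\sqrt n\,\alpha^2\rho\ge c/\sqrt n ,$$

because $\beta$ is a constant multiple of $1/n$. Choosing $n=\lceil\log(1/\delta)/\log(1+\alpha^2)\rceil$ proves (i).

For (ii), take the Hilbert direct sum of these operators over all large $n$. It is well defined, monotone and $\sigma$-Lipschitz, because each summand has these properties and vanishes at $0$. A run that starts in one summand stays there and coincides with the run constructed above. □

Finally, replacing the second projection by a half-space projection can destroy continuity altogether.

**Theorem 4.** *Fix $\gamma$ and $L$ satisfying (C3), and consider method (4), or method (5) with $\tau\in(0,2)$. There are a half-space $S\subset\mathbb R^4$ and a symmetric positive semidefinite linear operator $f$, satisfying (C1) and (C2), such that $\Pi$ is discontinuous at an interior point of $S$.*

*Proof.* Let $\mu=\frac13\min\{\sigma,1/4\}$, $M=\mathrm{diag}(\mu,2\mu,3\mu)$, and $f(y,s)=(My,0)$ on $\mathbb R^3\times\mathbb R$. By (7), $\lambda_k\in[\tau/2,3]$. For $\lambda$ in this interval, the function $R_\lambda(t)=1-\lambda t(1-t)$ is positive, decreasing and convex on $[0,1/4]$.

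Whenever $u^k-f(u^k)\in S$, we have $T^k=H$ and

$$(y^{k+1},s_{k+1})=(R_{\lambda_k}(M)y^k,s_k). \tag{19}$$

Let $\mathbf 1=(1,1,1)$, and let $\lambda_0$ be the factor of the unconstrained step from $(\mathbf 1,0)$. Put $\bar x=(I-M)\mathbf 1$ and $\bar y=R_{\lambda_0}(M)\mathbf 1$. Let $\mathcal Q$ be the set of all matrices

$$Q=(I-M)\prod_{j=1}^{k-1}R_{\lambda_j}(M),\qquad k\ge1,\quad\lambda_1,\dots,\lambda_{k-1}\in[\tau/2,3].$$

Each of them has norm at most $1$.

*Claim 1. There are $c\in\mathbb R^3$ and an open neighbourhood $U$ of $\bar y$ such that*

$$\langle c,\mathbf 1-\bar x\rangle<0<\langle c,\bar y-\bar x\rangle,\qquad\langle c,Qy-\bar x\rangle<0\quad(Q\in\mathcal Q,\ y\in U). \tag{20}$$

For $c^0=(1,-1,1/3)$ and any polynomial $F$,

$$\langle c^0,MF(M)\mathbf 1\rangle=\mu\big(F(\mu)-2F(2\mu)+F(3\mu)\big).$$

The vectors $\mathbf 1-\bar x$ and $\bar y-\bar x$ correspond to $F=1$ and $F=1-\lambda_0+\lambda_0t$. They are linearly independent, and both are orthogonal to $c^0$.

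By telescoping, $\bar x-Q\bar y$ corresponds to

$$F(t)=(1-t)^2\sum_{j=0}^{k-1}\lambda_j\prod_{i<j}R_{\lambda_i}(t).$$

Each summand is convex on $[0,1/4]$, being a product of positive decreasing convex functions. The term $j=0$ has second difference $2\lambda_0\mu^2$. Hence $\langle c^0,Q\bar y-\bar x\rangle\le-2\lambda_0\mu^3$ for all $Q\in\mathcal Q$.

This uniform negativity survives small changes of $c^0$ and $\bar y$. By linear independence, an arbitrarily small change of $c^0$ produces the first two signs in (20).

*Claim 2. For small $\epsilon>0$, the half-space $S=\{(y,s):\epsilon\langle c,y-\bar x\rangle+s\le0\}$ has the required property.*

By (20), the point $(\mathbf 1,0)$ is interior to $S$. Start there. Then $u^0-f(u^0)=(\bar x,0)\in S$, so $u^1=(\bar y,0)$. By (20) and induction, (19) holds at every later step. Thus $\Pi(\mathbf 1,0)=(0,0)$. This point is a limit of predictors and a zero of $f$, so it solves (1).

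Now start at $(\mathbf 1,s)$ with $s>0$. Then $u^0-f(u^0)\notin S$, so $T^0=S$. Put $\Gamma=\langle c,\bar y-\bar x\rangle>0$. As $s\downarrow0$,

$$u^1\to P_S(\bar y,0)=(\bar y,0)-\frac{\epsilon\Gamma}{1+\epsilon^2\|c\|^2}(\epsilon c,1).$$

Fix $\epsilon$ so small that the first component of this point lies in $U$. For small $s$ we then have $y^1\in U$ and $s_1<0$. Again (19) holds at every later step, so the limit is $(0,s_1)$. Therefore

$$\lim_{s\downarrow0}\Pi(\mathbf 1,s)=\Big(0,-\frac{\epsilon\Gamma}{1+\epsilon^2\|c\|^2}\Big)\ne\Pi(\mathbf 1,0).\qquad\square$$

**Remark 1.** Self-adaptive stepsizes do not remove these effects. In Theorems 3 and 4, $\gamma L$ can be smaller than any given safety factor. A line search with trial step $\gamma$, as in [5], then always accepts $\gamma$, and the nonincreasing rule of [1] never changes it. An anchor does stabilize the limit. For example, the Halpern version of (4) converges to $P_{\mathrm{Sol}(S,f)}u^0$ [14], which is nonexpansive in $u^0$. Anchoring is therefore useful even in finite dimensions.

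**Remark 2.** Theorems 1 and 3 determine the worst-case modulus of (3), up to constants depending on $\gamma L$, over the whole range $\gamma L<1$. For (5) with $S=H$, the lower bound holds over the same range, but the matching upper bound is proved only for $\gamma L\le\sigma_0(\tau)$. We do not know the exact modulus for larger stepsizes.
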